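\documentclass[aps,prx,twocolumn,longbibliography,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{SIS assumption}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\msb}{msb}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\negl}{negl}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
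\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}

\begin{document}

\title{A lattice-based separation of classical and quantum decoding,\\ and the computational role of complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum information is recoverable from a noisy system whenever classical information in two complementary bases is. We show that this principle fails for efficient decoders, assuming that the short integer solution problem with polynomial parameters is hard for quantum circuits. We construct random codes on $k$ logical qubits, with efficient encoding and noise, together with $2^k$ efficiently implementable bases that are pairwise unbiased up to a factor $16k$. In every one of these bases, a polynomial-size circuit decodes classical information with inverse-polynomial error. Nevertheless, every polynomial-size quantum decoder has negligible entanglement fidelity, and recovers no logical qubit with fidelity noticeably above $1/2$. Under the same assumption and relative to a classical oracle, the separation holds for $2^{k/2}$ exactly mutually unbiased bases. We also identify conditions that restore the principle. If two efficiently implementable bases have an inverse-polynomial spectral gap, are unbiased up to a polynomial factor, and have efficiently computable overlaps, then efficient classical decoders yield an efficient quantum decoder, with a polynomial loss in the error. Under the same assumption, neither of the last two conditions can be dropped.
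\end{abstract}

\maketitle

\section{Introduction}

A quantum error correcting code (QECC) is useful only if it can be decoded in reasonable time. The most successful route to decoders passes through classical information. For Calderbank-Shor-Steane codes~\cite{CS,Steane}, one classical decoder treats the Pauli-$Z$ basis and another treats the Pauli-$X$ basis. The same idea applies to arbitrary codes and noise: if classical messages written in each of two complementary bases can be read from the noisy system, then quantum states can be recovered from it~\cite{Koashi,RB,Renes}.

Nakata, Matsuura, and Koashi~\cite{NMK} turned this principle into a circuit, the \emph{Classical-to-Quantum (C-to-Q) decoder}, which is assembled from the two classical decoding measurements. Their error bound contains a term that vanishes only for mutually unbiased bases (MUBs). They conjectured that unbiasedness is inessential, and that it is enough for the two bases to share no proper subspace. Utsumi \emph{et al.}~\cite{Utsumi} recently proved this, with an error governed by a spectral gap. As far as the existence of a decoder is concerned, the role of complementarity is thus settled.

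The purpose of the reduction, however, is to obtain a circuit that can be run. The decoder of Ref.~\cite{Utsumi} is the Petz map~\cite{BK}, for which no efficient implementation is known in general. This leaves the computational form of the conjecture open. \emph{Suppose that the bases and their classical decoders all have small circuits. Does the code have a small quantum decoder?} For the Pauli bases it does, by the C-to-Q construction.

In this paper, we show that the general answer is no, assuming that the short integer solution (SIS) problem~\cite{Ajtai,MR} with polynomial parameters is hard for quantum circuits. The failure occurs even for many bases of nearly maximal complementarity. We construct codes of logical dimension $d=2^k$, with efficient encoding and noise, and $d+1$ efficiently implementable bases whose squared overlaps are all at most $16k/d$. Classical information is efficiently decodable, with inverse-polynomial error, in $d$ of these bases. Yet no efficient decoder recovers the logical state, or even one of the logical qubits. Under the same assumption and relative to a classical oracle, we obtain the separation for $\sqrt d$ exact MUBs.

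We then determine what has to be added to complementarity. For two efficiently implementable bases with an inverse-polynomial spectral gap, we build an efficient quantum decoder from efficient classical ones under two conditions: the squared overlaps are at most $\poly(k)/d$, and the overlaps can be \emph{computed} efficiently. In this decoder, a lack of unbiasedness costs running time and leaves no error floor. The separation above shows that the second condition cannot be dropped. A further separation, with computable overlaps and a constant gap, shows the same for the first.

It is well known that quantum decoding can be cryptographically hard~\cite{HH,Aaronson,Brakerski,Uhlmann}, and lattice assumptions have been used to limit efficient entanglement distillation~\cite{URTL}. What is new here is that the hardness coexists with efficient classical decoding in complementary bases. In particular, anyone can verify efficiently that our codes preserve quantum information. Their hardness therefore cannot come from being indistinguishable from codes that destroy it.

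Several of our tools are borrowed. The states in our code, and the reduction that shows them to be one-way, go back to Regev~\cite{Regev} and Stehl\'e \emph{et al.}~\cite{SSTX}; see Refs.~\cite{CLZ,CT} for later versions. Removing noise by rounding is from Ref.~\cite{BPR}. Amplitude amplification was used for decoding in Refs.~\cite{YK,UN}, where the decoder runs the encoder and the noise rather than classical decoders.

Section~\ref{S:prelim} fixes the setting, and Sec.~\ref{S:main} describes the constructions and states the results. The separations are proved in Sec.~\ref{S:sep}, and the new decoder is analyzed in Sec.~\ref{S:dec}. We close with open problems in Sec.~\ref{S:concl}. One elementary lemma is proved in the Appendix.

\section{Preliminaries}\label{S:prelim}

\subsection{Notation}

Superscripts indicate the systems on which states and maps are defined. The logical system $A$ consists of $k$ qubits and has dimension $d=2^k$. Its computational basis is called $Z$. For a reference system $R\cong A$ and any orthonormal basis $W=\{\ket{j_W}\}_j$, the maximally entangled state is
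\begin{equation}
\ket{\Phi}^{AR}=d^{-1/2}\sum_j\ket{j_W}^A\ket{j_W^*}^R,
\end{equation}
where $*$ is complex conjugation in $Z$. We write $U_W$ for the unitary $\ket j\mapsto\ket{j_W}$. Logarithms written $\log$ are to base two.

\subsection{Codes and decoding errors}

We follow the conventions of Ref.~\cite{NMK}. Let $\cE^{A\to B}$ be an encoder and $\cN^{B\to C}$ a noisy channel. A decoder $\cD^{C\to A}$ produces $\rho^{AR}=\cD\circ\cN\circ\cE(\Phi^{AR})$. Its error and its entanglement fidelity are
\begin{equation}
\Delta_{\rm q}(\cD)=\tfrac12\|\rho^{AR}-\Phi^{AR}\|_1,\quad
\mathsf F(\cD)=\bra\Phi\rho^{AR}\ket\Phi .
\end{equation}
They satisfy $1-\mathsf F\le\Delta_{\rm q}\le\sqrt{1-\mathsf F}$. We let $\mathsf F_i(\cD)$ be the fidelity of the $i$th qubits of $A$ and $R$ with $(\ket{00}+\ket{11})/\sqrt2$. The value $\mathsf F_i=1/2$ can be reached through a classical channel.

Restricting the input to a basis $W$ gives a classical-quantum code. A \emph{classical decoder} for $W$ is a measurement $M_W=\{M_{W,j}\}_j$ on $C$, and its error is
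\begin{equation}
\Delta_{{\rm cl},W}=1-\frac1d\sum_j\tr\bigl[M_{W,j}\,\cN\circ\cE(\ketbra{j_W}{j_W})\bigr].
\end{equation}
The word classical refers to the message. The measurement itself is a quantum circuit.

\subsection{Two measures of complementarity}

For bases $E$ and $F$, let $\Gamma$ be the doubly stochastic matrix with entries $\Gamma_{jl}=|\braket{j_E}{l_F}|^2$. We define
\begin{equation}
K_{EF}=d\max_{j,l}\Gamma_{jl},
\end{equation}
and we let $s_{EF}$ be the second largest singular value of $\Gamma$. Equivalently, $s_{EF}$ is the norm of $\Gamma$ on vectors whose entries sum to zero. We call $1-s_{EF}$ the spectral gap.

For MUBs, $K_{EF}=1$ and $s_{EF}=0$. In general, $\log K_{EF}$ is the number of bits by which the entropic uncertainty bound of Ref.~\cite{MU} falls short of its maximum $k$. The gap is positive exactly when no proper nonzero subspace is spanned both by vectors of $E$ and by vectors of $F$.

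Two earlier results form our starting point. For MUBs, the C-to-Q decoder satisfies~\cite[Corollary~1]{NMK}
\begin{equation}
\Delta_{\rm q}\le\sqrt{2\Delta_{{\rm cl},E}}+\sqrt{\Delta_{{\rm cl},F}}.\label{Eq:NMK}
\end{equation}
For any two bases with a positive gap, Theorem~1 of Ref.~\cite{Utsumi} implies that the Petz map satisfies
\begin{equation}
1-\mathsf F\le\frac{2(\Delta_{{\rm cl},E}+\Delta_{{\rm cl},F})}{1-s_{EF}}.\label{Eq:Utsumi}
\end{equation}

\subsection{Efficiency and the hardness assumption}\label{SS:SIS}

Circuits consist of one- and two-qubit gates with efficiently computable entries. They are \emph{efficient} if their size is polynomial in a parameter $n$; we always have $n\le k\le\poly(n)$. A basis $W$ is efficiently implementable if $U_W$ has an efficient circuit. A function is negligible, written $\negl(n)$, if it decays faster than every inverse polynomial.

Two bases have \emph{computable overlaps} if a classical algorithm, given $j$, $l$, and $p$, finds $\braket{j_E}{l_F}$ to within $2^{-p}$ in time $\poly(k,p)$.

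For a constant $a\ge1$, we fix the following parameters:
\begin{equation}
\beta\approx n^a,\quad q\approx\beta n^3,\quad k_0=n\log q,\quad m\approx16k_0 .\label{Eq:param}
\end{equation}
Here $\approx$ means rounding up to a power of two. We also put $N=q^n=2^{k_0}$ and $\omega=e^{2\pi i/q}$.

\begin{assumption}
Let $a\ge1$ be any constant, and let $L'\in\bZ_q^{(m+1)\times n}$ be uniformly random. Every polynomial-size family of quantum circuits, given $L'$, has only negligible probability of finding a nonzero $z\in\bZ^{m+1}$ with $\|z\|_\infty\le\beta$ and $L'^{\,\rm t}z=0 \bmod q$.
\end{assumption}

This is a standard assumption of post-quantum cryptography. It holds if approximating the shortest independent vectors problem on lattices within any polynomial factor is hard for quantum circuits in the worst case~\cite{Ajtai,MR}.

\section{Main results}\label{S:main}

Section~\ref{SS:sep} presents the code and the two main separations. Section~\ref{SS:dec} presents the new decoder, and Sec.~\ref{SS:tight} shows that its conditions are needed.

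\subsection{Separating classical from quantum decoding}\label{SS:sep}

\subsubsection{Construction of the code}\label{SSS:code}

The code is specified by a uniformly random matrix $L\in\bZ_q^{m\times n}$, with rows $L_i$, and a uniformly random vector $u\in\bZ_q^m$. On $m$ qudits of dimension $q$, let $\ket{\hat z}=q^{-m/2}\sum_v\omega^{-z\cdot v}\ket v$ be the Fourier basis. For $y\in\bZ_q^n$, define
\begin{equation}
\ket{\phi_y}=\beta^{-m/2}\sum_{z\in\{0,\dots,\beta-1\}^m}\omega^{z\cdot(Ly+u)}\ket{\hat z}.\label{Eq:phi}
\end{equation}
This is a product of wave packets of width about $q/\beta$, centered at $Ly+u$.

Let $\msb(v)$ be the most significant bit of $v\in\bZ_q$, applied entrywise to vectors. We call
\begin{equation}
\tau(y)=\msb(Ly+u)\in\{0,1\}^m
\end{equation}
the \emph{tag} of $y$. The tag is easy to compute from $y$. It is also easy to read from $\ket{\phi_y}$, because the wave packets are narrow. We will see that $y$ itself is hard to find.

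The logical system has $k=k_0+w$ qubits, where $w\le\poly(n)$ is chosen later. We label its $Z$ basis by the group
\begin{equation}
G=\bZ_q^n\times\bZ_2^w
\end{equation}
as follows. The binary digits of $g=(y,x)\in G$ are read as an element of the field $\bF_{2^k}$, and $\ket g$ is the computational basis state whose bits are the field product $\lambda g$. Here $\lambda\in\bF_{2^k}$ is a public, uniformly random nonzero element. It matters only for the statement about single logical qubits.

The encoder $\cE$ is the isometry
\begin{equation}
\ket{y,x}^A\longmapsto\ket y^{B_1}\ket{\phi_y}^{B_2}\ket x^{B_3},\label{Eq:enc}
\end{equation}
and the noise $\cN$ adds a uniformly random element of $\bZ_q^n$ to $B_1$. Both are efficient, since they use only Hadamard gates, Fourier transforms, and arithmetic.

Every Boolean function $f$ on $\{0,1\}^m\times\bZ_2^w$ defines a basis $W_f$ of the logical system. For $l=(l_1,l_2)\in G$, let $\chi_l(y,x)=\omega^{l_1\cdot y}(-1)^{l_2\cdot x}$, and set
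\begin{equation}
\ket{l_f}=\frac1{\sqrt d}\sum_{(y,x)\in G}(-1)^{f(\tau(y),x)}\chi_l(y,x)\ket{y,x}.\label{Eq:basis}
\end{equation}
Each $W_f$ is exactly unbiased to $Z$, and it is efficiently implementable when $f$ has an efficient circuit.

The idea of the construction is that the signs in Eq.~\eqref{Eq:basis} depend on $y$ only through its tag. The receiver can therefore remove them without learning $y$, and then find $l$ by a Fourier measurement. Since distinct $y$ have distinct tags, the signs can still look random, which makes different bases $W_f$ nearly unbiased.

\subsubsection{The separation}

\begin{definition}[Separating ensemble]\label{Def:sep}
Let $c>0$. For each $n$, consider a random public description of an encoder, a noise, a family of bases, and a classical decoder for each basis. This ensemble is \emph{$c$-separating} if the following hold.
\begin{enumerate}
\item[(i)] The encoder, the noise, the bases, and the classical decoders have efficient circuits. These can be generated in polynomial time from the description and the index of the basis.
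\item[(ii)] Except with negligible probability, $\Delta_{{\rm cl},W}\le k^{-c}$ for every basis $W$ of the family, and some decoder, of unrestricted size, has $\Delta_{\rm q}\le k^{-c}$.
\item[(iii)] Every polynomial-size family of decoders $\cD$, which receives the description together with the noisy system, satisfies
\begin{align}
\bE\,\mathsf F(\cD)&\le\negl(n),\label{Eq:hard1}\\
\max_i\bE\,\mathsf F_i(\cD)&\le\tfrac12+\negl(n).\label{Eq:hard2}
\end{align}
The averages are over the description.
\end{enumerate}
\end{definition}

By Eq.~\eqref{Eq:hard1}, an efficient decoder has $\Delta_{\rm q}\ge1-\negl(n)$ on all but a negligible fraction of the codes. Our main result is the following.

\begin{theorem}[Nearly unbiased bases]\label{Thm:main}
Under the SIS assumption, for every $c>0$ there is an efficiently samplable $c$-separating ensemble with $d=2^k$ bases. Except with negligible probability, every two of these bases satisfy
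\begin{equation}
K_{EF}\le16k,\qquad s_{EF}\le\sqrt{32k/d}.
\end{equation}
\end{theorem}

The factor $16k$ can be removed in the presence of an oracle. By this we mean that a random classical function $h$ is drawn along with the description, and that all circuits may use the gate $\ket{v,b}\mapsto\ket{v,b\oplus h(v)}$. The decoders in (iii) are fixed before $h$ is drawn.

\begin{theorem}[Exactly unbiased bases]\label{Thm:MUB}
Under the SIS assumption, for every $c>0$ there is a $c$-separating ensemble relative to a classical oracle that has $\sqrt d$ bases. Except with negligible probability, these bases are mutually unbiased.
\end{theorem}

\subsubsection{Implications}

First, the equivalence conjectured in Ref.~\cite{NMK} and proved in Ref.~\cite{Utsumi} does not extend to efficient decoders. It does not help to assume more bases. The $d$ bases of Theorem~\ref{Thm:main} and the basis $Z$ are as numerous as a complete set of MUBs~\cite{WF}, and all but one of them can be decoded efficiently.

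Second, Theorem~\ref{Thm:MUB} isolates a hidden cost of the C-to-Q decoder. Besides the two measurements, that circuit applies the phases $\arg\braket{j_E}{l_F}$ as a feed-forward step. For the Pauli bases this is trivial. For general MUBs it cannot be implemented, or avoided, by any efficient procedure that uses the bases, the classical decoders, the encoder, and the noise as subroutines. Such a procedure would also work relative to the oracle.

Third, certifying a code and using it are different tasks. For the codes of Theorem~\ref{Thm:main}, an efficient prepare-and-measure experiment estimates the two errors in Eq.~\eqref{Eq:Utsumi}, and so certifies that all $k$ qubits are recoverable with fidelity close to one. The certificate is correct, but no efficient decoder can achieve what it promises.

\subsection{An efficient decoder beyond unbiased bases}\label{SS:dec}

We now turn to the positive side, which needs no hardness assumption. Let $K\ge K_{EF}$ be a known bound. Let $T$ be the least odd integer with $T\ge\frac\pi2\sqrt K$, and put
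\begin{equation}
\kappa=\sin\frac\pi{2T}\le K^{-1/2}.\label{Eq:kappa}
\end{equation}
The \emph{overlap gate} rotates a flag qubit, controlled by labels $j$ and $l$, so that it remains in $\ket0$ with amplitude $\kappa\sqrt d\,\braket{j_E}{l_F}$. The modulus of this amplitude is at most one.

Our decoder has three parts. It first records the outcomes $j$ and $l$ of the two classical decoders coherently, as in Ref.~\cite{NMK}, and applies the overlap gate in place of the feed-forward phase. It then checks whether the record of $l$ has taken over the role of the reference $R$. This is done by comparing that record with the noisy system, alternately in the two bases, $r$ times each. Finally, it amplifies the branch in which all checks pass.

\begin{theorem}[Amplified C-to-Q decoder]\label{Thm:dec}
Let $E$ and $F$ be bases with $K_{EF}\le K$, and let $r\ge1$ be an integer. For any encoder, noise, and classical decoders $M_E$ and $M_F$, there is a decoder with
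\begin{multline}
\Delta_{\rm q}\le12\sqrt K\Bigl[s_{EF}^{2r}\\
+2(r+1)\bigl(\sqrt{\Delta_{{\rm cl},E}}+\sqrt{\Delta_{{\rm cl},F}}\bigr)\Bigr].\label{Eq:dec}
\end{multline}
It makes $O(r\sqrt K)$ calls to the unitary circuits of $M_E$ and $M_F$, to $U_E$, $U_E^*$, and $U_F^*$, to the overlap gate, and to their inverses. It uses $O(kr\sqrt K)$ further gates and no other information about the code or the noise.
\end{theorem}

The term $s_{EF}^{2r}$ can be made arbitrarily small whenever the gap is positive. If the overlaps are computable, the overlap gate has an efficient circuit with exponentially small error. Choosing $r$ of order $k/(1-s_{EF})$ then gives the following.

\begin{corollary}\label{Cor:dec}
Let $E$ and $F$ be efficiently implementable bases with computable overlaps, such that $K_{EF}\le\poly(k)$ and $1-s_{EF}\ge1/\poly(k)$. Then efficient classical decoders yield an efficient quantum decoder with
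\begin{equation}
\Delta_{\rm q}\le\poly(k)\bigl(\sqrt{\Delta_{{\rm cl},E}}+\sqrt{\Delta_{{\rm cl},F}}\bigr)+2^{-k}.
\end{equation}
The polynomial depends only on the bounds for $K_{EF}$ and the gap.
\end{corollary}

\subsection{Complementarity is needed as well}\label{SS:tight}

Theorem~\ref{Thm:main} shows that Corollary~\ref{Cor:dec} fails without computable overlaps. In view of Eq.~\eqref{Eq:Utsumi}, one might hope that computable overlaps and a gap are enough, with no bound on $K_{EF}$. This is not so.

\begin{theorem}[Computable overlaps]\label{Thm:comp}
Under the SIS assumption, for all constants $c>0$ and $0<\gamma<1$, there is an efficiently samplable $c$-separating ensemble with two bases $E$ and $F$. Except with negligible probability, they have computable overlaps and satisfy
\begin{equation}
\log K_{EF}\le k^\gamma,\qquad s_{EF}\le1/2 .
\end{equation}
\end{theorem}

Thus, for bases with computable overlaps and a constant gap, a shortfall in complementarity of $O(\log k)$ bits is always harmless, while a shortfall of $k^\gamma$ bits can make decoding intractable. Table~\ref{Tab:summary} collects the results. They concern what can be guaranteed for all bases with the given parameters. A particular pair may still admit an efficient reduction for other reasons.

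\begin{table}[t]
\caption{Do efficient classical decoders imply an efficient quantum decoder? In every row the bases are efficiently implementable and the gap is at least $1/\poly(k)$. The negative answers use the SIS assumption.}
\label{Tab:summary}
\begin{ruledtabular}
\begin{tabular}{llll}
$K_{EF}$ at most & Overlaps & Answer & \\ \hline
$\poly(k)$ & computable & yes & Cor.~\ref{Cor:dec}\\
$2^{k^\gamma}$ & computable & no & Thm.~\ref{Thm:comp}\\
$16k$ & unrestricted & no & Thm.~\ref{Thm:main}\\
$1$ & unrestricted & no (with oracle) & Thm.~\ref{Thm:MUB}
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Proofs of Theorems~\ref{Thm:main}, \ref{Thm:MUB}, and~\ref{Thm:comp}}\label{S:sep}

All three theorems use the code of Sec.~\ref{SSS:code}. We first treat classical decoding and hardness, which are common to them, and then choose the functions $f$.

For $v\in\bZ_q$, let $|v|\le q/2$ be its distance from $0$. Define the square and triangle waves
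\begin{equation}
\sq(v)=(-1)^{\msb(v)},\qquad\tri(v)=1-4|v|/q .
\end{equation}
A shift by $e$ changes the most significant bit of exactly $2|e|$ elements of $\bZ_q$. Hence
\begin{equation}
\frac1q\sum_{v\in\bZ_q}\sq(v)\sq(v+e)=\tri(e).\label{Eq:tri}
\end{equation}
The following lemma is proved in Appendix~\ref{App:good}.

\begin{lemma}\label{Lem:good}
Except with probability $2^{-\Omega(n)}$, the pair $(L,u)$ is \emph{good}, meaning that
\begin{enumerate}
\item[(G1)] the rows of $L$ are nonzero and distinct modulo $2$;
\item[(G2)] the tag $\tau$ is injective;
\item[(G3)] $|\frac1m\sum_i\tri(L_i\cdot t)|\le\frac12$ for all nonzero $t\in\bZ_q^n$.
\end{enumerate}
Fix a good pair. If $y$ is uniformly random and $v$ is the outcome of measuring $\ket{\phi_y}$ in the basis $\{\ket v\}$, then
\begin{equation}
\Pr[\msb(v)\ne\tau(y)]\le\epsilon:=\frac{m(1+\ln\beta)}\beta .\label{Eq:eps}
\end{equation}
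\end{lemma}

\subsection{The classical decoders}

\begin{proposition}\label{Prop:cl}
Let $(L,u)$ be good. For every $f$, the basis $W_f$ has a classical decoder with error at most $4\epsilon$, and this decoder is efficient if $f$ is. Moreover, some decoder has $\Delta_{\rm q}\le\sqrt{2\epsilon}$.
\end{proposition}

\begin{proof}
First let $f=0$. By Eqs.~\eqref{Eq:phi} and~\eqref{Eq:enc}, the encoding of $\ket{l_0}$ is proportional to
\begin{equation}
\sum_z\omega^{z\cdot u}\sum_{y,x}\omega^{(l_1+L^{\rm t}z)\cdot y}(-1)^{l_2\cdot x}\ket y\ket{\hat z}\ket x .
\end{equation}
Fourier measurements on $B_1$, $B_2$, and $B_3$ return $l_1+L^{\rm t}z$, $z$, and $l_2$, for some $z$. These determine $l$. The noise is a mixture of unitaries that are diagonal in the Fourier basis of $B_1$, so it does not affect the outcomes. Thus $W_0$ is decoded without error.

For general $f$, the decoder first applies
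\begin{equation}
D_f\colon\ket v\ket x\mapsto(-1)^{f(\msb(v),x)}\ket v\ket x
\end{equation}
to $B_2B_3$, and then runs the decoder of $W_0$. Since $D_f$ commutes with the noise, we may regard it as acting before the noise. The inner product between the encoding of $\ket{l_0}$ and $D_f$ applied to the encoding of $\ket{l_f}$ is
\begin{equation}
\frac1d\sum_{y,x,v}|\braket v{\phi_y}|^2(-1)^{f(\tau(y),x)+f(\msb(v),x)} .
\end{equation}
By Eq.~\eqref{Eq:eps}, this is at least $1-2\epsilon$. The encoding of $\ket{l_0}$ leads to the outcome $l$ with certainty. So for $\epsilon\le1/2$ the error is at most $1-(1-2\epsilon)^2\le4\epsilon$, and for larger $\epsilon$ the bound is trivial.

Finally, the basis $Z$ is decoded with error at most $\epsilon$ by measuring $B_2B_3$ and inverting $\tau$ by exhaustive search, which is possible by (G2). Since $Z$ and $W_0$ are MUBs, Eq.~\eqref{Eq:NMK} gives $\Delta_{\rm q}\le\sqrt{2\epsilon}$.
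\end{proof}

\subsection{Hardness of quantum decoding}

We say that the states $\ket{\phi_y}$ are \emph{one-way} if every efficient circuit, given the description and one copy of $\ket{\phi_y}$ for uniformly random $y$, outputs $y$ with negligible probability. The next lemma is a form of the reduction in Refs.~\cite{Regev,SSTX,CLZ,CT}. We include a proof because we need it for arbitrarily small success probability.

\begin{lemma}\label{Lem:oneway}
Suppose that an efficient circuit, given $(L,u)$ and $\ket{\phi_y}$, outputs $y$ with probability $P$, on average over $L$, $u$, and $y$. Then an efficient circuit solves the SIS problem with probability at least $P^2$.
\end{lemma}

\begin{proof}
Split the SIS matrix into its first $m$ rows $L$ and its last row $j$, and draw $u$ at random. We absorb the workspace of the given circuit into $\ket{\phi_y}$, so that the circuit performs a projective measurement $\{M_y\}_y$. Define
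\begin{align}
\ket{\psi_j}&=N^{-1/2}\sum_y\omega^{j\cdot y}\ket{\phi_y},\\
\ket{\eta_j}&=N^{-1/2}\sum_y\omega^{j\cdot y}M_y\ket{\phi_y}.
\end{align}
Let $\Lambda_j$ project onto the span of those $\ket{\hat z}$ for which $z\in\{0,\dots,\beta-1\}^m$ and $L^{\rm t}z+j=0$. For each such $z$, the vector $(z,1)$ solves the SIS instance. By Eq.~\eqref{Eq:phi}, we have $\Lambda_j\ket{\psi_j}=\ket{\psi_j}$.

The solver prepares $N^{-1/2}\sum_y\omega^{j\cdot y}\ket y\ket{\phi_y}$. It runs the circuit, subtracts its output from the first register, and undoes the circuit. The component in which the first register is zero is now $\ket{\eta_j}$. A Fourier measurement of the second register therefore gives a solution with probability at least $\|\Lambda_j\eta_j\|^2$.

Averaging over the uniform vector $j$ removes all cross terms between different $y$. With the average over $(L,u,j)$, this gives $\bE\|\psi_j\|^2=1$ and $\bE\braket{\psi_j}{\eta_j}=P$. The Cauchy-Schwarz inequality then yields
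\begin{equation}
P^2=\bigl(\bE\bra{\psi_j}\Lambda_j\ket{\eta_j}\bigr)^2\le\bE\|\Lambda_j\eta_j\|^2 ,
\end{equation}
as claimed.
\end{proof}

If the rest of the description is efficiently samplable and independent of $(L,u)$, a circuit can draw it for itself. In that case, Lemma~\ref{Lem:oneway} and the SIS assumption imply that the states are one-way.

\begin{proposition}\label{Prop:hard}
Suppose that $\lambda$ is independent of the rest of the description. If the states $\ket{\phi_y}$ are one-way, then Eqs.~\eqref{Eq:hard1} and~\eqref{Eq:hard2} hold. The same is true relative to an oracle that is independent of $\lambda$.
\end{proposition}

\begin{proof}
Measuring $R$ in the computational basis amounts to sending $\ket g$ for a uniformly random $g=(y,x)$. The noisy state is then
\begin{equation}
\frac{I^{B_1}}N\otimes\ketbra{\phi_y}{\phi_y}^{B_2}\otimes\ketbra xx^{B_3}.\label{Eq:Zout}
\end{equation}
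It does not depend on $\lambda$, and it can be prepared from $\ket{\phi_y}$ by drawing $x$ at random.

The fidelity $\mathsf F(\cD)$ is at most the probability that computational basis measurements on $A$ and $R$ agree. This is the probability of recovering $g$ from the state~\eqref{Eq:Zout}, which is negligible on average. This proves Eq.~\eqref{Eq:hard1}.

For Eq.~\eqref{Eq:hard2} we use the quantum Goldreich-Levin argument~\cite{GL,AC}. Let $\ket{\xi_g}$ purify the state~\eqref{Eq:Zout}, together with the workspace of the decoder. Let $O_\lambda$ be the Hermitian unitary that runs the decoder with the value $\lambda$ in its description, applies Pauli-$Z$ to the $i$th output qubit, and undoes the decoder. As before, $\mathsf F_i$ is at most the probability of predicting the $i$th input bit $(\lambda g)_i$. So $\bE\,\mathsf F_i\le(1+\theta)/2$, where
\begin{equation}
\theta=\bE\bigl[(-1)^{(\lambda g)_i}\bra{\xi_g}O_\lambda\ket{\xi_g}\bigr].\label{Eq:theta}
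\end{equation}
We may assume $\theta\ge0$. Set $O_0=I$. The expression in brackets equals one for $\lambda=0$, so its average over all $\lambda\in\bF_{2^k}$ is at least $\theta$.

The $\bF_2$-bilinear form $(\lambda,g)\mapsto(\lambda g)_i$ is nondegenerate. Hence the vectors
\begin{equation}
\ket{\zeta_g}=2^{-k/2}\sum_\lambda(-1)^{(\lambda g)_i}\ket\lambda
\end{equation}
form an orthonormal basis, which can be measured using Hadamard gates and linear algebra. Apply $\sum_\lambda\ketbra\lambda\lambda\otimes O_\lambda$ to $\ket+^{\otimes k}\ket{\xi_g}$ and measure in this basis. The amplitude of $\ket{\zeta_g}\ket{\xi_g}$ is real and has mean at least $\theta$. The outcome is therefore $g$ with probability at least $\theta^2$, and one-wayness forces $\theta$ to be negligible.

Both arguments use the decoder only as a subroutine, so they remain valid with an oracle.
\end{proof}

\subsection{Choice of the bases}

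For two functions $f$ and $f'$, let $E=W_{f'}$ and $F=W_f$, and put
\begin{equation}
\sigma(y,x)=(-1)^{f(\tau(y),x)+f'(\tau(y),x)} .
\end{equation}
By Eq.~\eqref{Eq:basis}, the overlaps are Fourier coefficients:
\begin{equation}
\braket{j_E}{l_F}=\hat\sigma(j-l),\quad\hat\sigma(l):=\frac1d\sum_g\sigma(g)\overline{\chi_l(g)}.\label{Eq:overlap}
\end{equation}
The matrix $\Gamma$ is thus a convolution on $G$. It is normal, and its eigenvalues are the autocorrelations
\begin{equation}
C_\sigma(t)=\sum_l|\hat\sigma(l)|^2\chi_l(t)=\frac1d\sum_g\sigma(g)\sigma(g+t).
\end{equation}
Consequently,
\begin{equation}
K_{EF}=d\max_l|\hat\sigma(l)|^2,\qquad s_{EF}=\max_{t\ne0}|C_\sigma(t)|.\label{Eq:Ks}
\end{equation}

In each of the three constructions below, $k\le n^b$ for large $n$, with a constant $b$ that does not depend on $a$. On the other hand, $\epsilon=O(n^{1-a}\log^2n)$ by Eqs.~\eqref{Eq:param} and~\eqref{Eq:eps}. We fix $a$ so large that $4\epsilon$ and $\sqrt{2\epsilon}$ are at most $k^{-c}$ for large $n$. Conditions (i) and (ii) of Definition~\ref{Def:sep} then follow from Lemma~\ref{Lem:good} and Proposition~\ref{Prop:cl}, provided that the functions $f$ are efficient. It remains to check (iii) and the claims about the bases. For the latter we assume that $(L,u)$ is good.

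\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Take $w=0$, so that $d=N$. Let $h\colon\{0,1\}^{k+m}\to\{0,1\}$ be one output bit of a uniformly random polynomial of degree less than $16k$ over $\bF_{2^{k+m}}$. Its values are uniform and $16k$-wise independent. The bases are those of the functions
\begin{equation}
f_\mu(\tau)=h(\mu,\tau),\qquad\mu\in\{0,1\}^k .
\end{equation}
The polynomial is efficiently samplable and independent of $(L,u)$. So (iii) follows from Lemma~\ref{Lem:oneway} and Proposition~\ref{Prop:hard}.

We use the following moment bound. Let $\sigma_1,\dots,\sigma_D$ be $4k$-wise independent uniform signs, and let $|c_i|\le1$. In the expansion of $\bE|\sum_ic_i\sigma_i|^{4k}$, a term survives only if every index occurs an even number of times. There are at most $(4k-1)!!\,D^{2k}\le(4kD)^{2k}$ such terms. Markov's inequality gives
\begin{equation}
\Pr\Bigl[\Bigl|\sum_ic_i\sigma_i\Bigr|>4\sqrt{kD}\Bigr]\le2^{-4k}.\label{Eq:moment}
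\end{equation}

Fix $\mu\ne\mu'$. By (G2), the corresponding signs $\sigma(y)$ are uniform and $8k$-wise independent. For each $l$, Eq.~\eqref{Eq:moment} gives $|\hat\sigma(l)|^2\le16k/d$, except with probability $2^{-4k}$.

Next fix $t\ne0$. Since $q$ is a power of two, every cycle of $y\mapsto y+t$ has even length. So $G$ is a disjoint union of two sets $Y$ and $Y+t$. As $y$ ranges over either set, the pairs $\{y,y+t\}$ are disjoint, and the $d/2$ products $\sigma(y)\sigma(y+t)$ are $4k$-wise independent uniform signs. Applying Eq.~\eqref{Eq:moment} to both sets gives
\begin{equation}
|C_\sigma(t)|\le\frac2d\cdot4\sqrt{kd/2}=\sqrt{32k/d},
\end{equation}
except with probability $2\cdot2^{-4k}$.

By a union bound over $\mu$, $\mu'$, and $l$ or $t$, all these estimates hold together except with probability $3\cdot2^{-k}$. Equation~\eqref{Eq:Ks} completes the proof.
\end{proof}

The next proof obtains MUBs from bent functions of the Maiorana-McFarland type~\cite{McFarland,GR}. It uses two results of Zhandry about algorithms that make $Q$ quantum queries:
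\begin{enumerate}
\item[(Z1)] They distinguish a random permutation of an $N$-element set from a random function on that set with advantage $O(Q^3/N)$~\cite{Z15}.
\item[(Z2)] Their output distribution is unchanged if a uniformly random function is replaced by a $2Q$-wise independent one~\cite{Z12}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{Thm:MUB}]
Take $w=k_0$, so that $d=N^2$, and identify $\bZ_2^w$ with $\bF_N$. The oracle $h\colon\{0,1\}^m\to\bF_N$ is uniformly random among the functions that are injective on the set of tags. By (G2), $h\circ\tau$ is a bijection from $\bZ_q^n$ to $\bF_N$. The $N=\sqrt d$ bases are those of
\begin{equation}
f_\mu(\tau,x)=x\cdot\bigl(\mu\,h(\tau)\bigr),\qquad\mu\in\bF_N,
\end{equation}
where the dot is the inner product of bit strings. For $\mu\ne\mu'$, summing over $x$ in Eq.~\eqref{Eq:overlap} gives
\begin{equation}
\hat\sigma(l)=\frac1N\sum_{y\,:\,(\mu+\mu')h(\tau(y))=l_2}\omega^{-l_1\cdot y}.
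\end{equation}
The sum has exactly one term. Hence $|\hat\sigma(l)|=d^{-1/2}$, and the bases are mutually unbiased.

By Proposition~\ref{Prop:hard}, it remains to show that the states are one-way relative to $h$. Consider an efficient circuit that makes $Q\le\poly(n)$ queries and finds $y$ with probability $P$. Fix a good pair $(L,u)$. Then $h\circ\tau$ is a uniformly random bijection, and the values of $h$ outside the set of tags are independent and uniform. Replacing the bijection by a random function makes $h$ a uniformly random function. With unlimited computation, a query to $h$ can be simulated by two queries to $h\circ\tau$. By (Z1), the replacement therefore changes the success probability by $O(Q^3/N)$.

By (Z2), we may next replace the uniformly random $h$ by a $2Q$-wise independent function. Such a function can be sampled and evaluated efficiently, independently of $(L,u)$. We obtain an efficient circuit with no oracle that finds $y$ with probability at least $P-O(Q^3/N)-2^{-\Omega(n)}$. By Lemma~\ref{Lem:oneway}, $P$ is negligible.
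\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:comp}]
Let $p=\lceil(\log(Nm))^{1/\gamma}\rceil$ and $w=\log m+2p$. Write $x=(i,x',x'')$, where $i\in\bZ_2^{\log m}$ indexes a row of $L$ and $x',x''\in\bZ_2^p$. Take $E=W_0$ and $F=W_f$ with
\begin{equation}
f(\tau,x)=\tau_i+x'\cdot x''.
\end{equation}
The description is just $(L,u,\lambda)$, so (iii) follows from Lemma~\ref{Lem:oneway} and Proposition~\ref{Prop:hard}.

The sign function is a product,
\begin{equation}
\sigma=\sigma_1(y,i)\,(-1)^{x'\cdot x''},\quad\sigma_1(y,i)=\sq(L_i\cdot y+u_i),
\end{equation}
and so are its Fourier coefficients and autocorrelations. The second factor has Fourier coefficients $2^{-p}(-1)^{l'\cdot l''}$, and its autocorrelation vanishes at every nonzero shift. Since $|\hat\sigma_1|\le1$, we get $K_{EF}\le d\,2^{-2p}=Nm$. Hence $\log K_{EF}\le p^\gamma\le k^\gamma$.

Consider the autocorrelation of $\sigma_1$ at a nonzero shift $(t,i')$. If $i'\ne0$, the rows $L_i$ and $L_{i\oplus i'}$ are linearly independent modulo $2$, by (G1). Then $L_i\cdot y$ and $L_{i\oplus i'}\cdot y$ are independent and uniform for uniform $y$, and the autocorrelation is zero. If $i'=0$, it equals $\frac1m\sum_i\tri(L_i\cdot t)$, by Eq.~\eqref{Eq:tri}. So (G3) gives $s_{EF}\le1/2$.

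Finally, a geometric sum shows that
\begin{equation}
\sq(v)=\sum_{\nu\in\bZ_q,\ \nu\text{ odd}}\frac{4\,\omega^{\nu v}}{q(1-\omega^{-\nu})}.
\end{equation}
It follows that
\begin{equation}
\hat\sigma_1(l_1,i')=\frac1m\sum_i\sum_{\substack{\nu\text{ odd}\\ \nu L_i=l_1}}\frac{4\,(-1)^{i\cdot i'}\omega^{\nu u_i}}{q(1-\omega^{-\nu})}.
\end{equation}
Each row $L_i$ has an odd entry, which is invertible modulo $q$. So for each $i$ there is at most one candidate $\nu$, and it is easy to find. The sum has at most $m$ explicit terms, and the overlaps are computable.
\end{proof}

\section{Proof of Theorem~\ref{Thm:dec}}\label{S:dec}

\subsection{The circuit}

We absorb the workspaces of both classical decoders into $C$. The decoders then become projective measurements $\{P_j\}_j$ and $\{Q_l\}_l$, each of which can be performed coherently by running its circuit forward and backward. Let $\ket\Psi^{RCS}$ purify $\cN\circ\cE(\Phi^{AR})$. Its marginal on $R$ is $I/d$. We abbreviate
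\begin{gather}
\alpha_{jl}=\braket{j_E}{l_F},\quad\delta=\sqrt{\Delta_{{\rm cl},E}}+\sqrt{\Delta_{{\rm cl},F}},\\
E_j=\ketbra{j_E^*}{j_E^*},\quad F_l=\ketbra{l_F^*}{l_F^*},
\end{gather}
and note that
\begin{equation}
E_jF_l=\overline{\alpha_{jl}}\,\ketbra{j_E^*}{l_F^*}.\label{Eq:EF}
\end{equation}

The decoder has an output register $A$ and an auxiliary register $R'\cong R$. It aims to turn $\ket\Psi$ into
\begin{equation}
\ket{\Psi_\star}=\ket\Phi^{AR}\ket\Psi^{R'CS}.
\end{equation}
The two checks are the projectors
\begin{equation}
\Pi_E=\sum_jE_j^{R'}\otimes P_j,\qquad\Pi_F=\sum_lF_l^{R'}\otimes Q_l .
\end{equation}
By the definition of the classical errors,
\begin{equation}
\bigl\|(I-\Pi_W)\ket\Psi^{R'CS}\bigr\|^2=\Delta_{{\rm cl},W}\quad(W=E,F).\label{Eq:test}
\end{equation}
Define two contractions from $C$ to $AR'C$:
\begin{align}
J&=\kappa\sqrt d\sum_{j,l}\alpha_{jl}\ket{j_E}^A\ket{l_F^*}^{R'}\otimes Q_lP_j,\\
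M&=(\Pi_F\Pi_E)^rJ .
\end{align}

The operator $M$ is a block of a unitary circuit $V$. The circuit records $j$ in $A$ and $l$ in $R'$, applies the overlap gate, and applies $U_E\otimes U_F^*$. It then writes the result of each of the $2r$ checks into a separate flag qubit. The block $M$ is selected by starting with $A$, $R'$, and all flags in zero, and ending with all flags in zero.

Amplitude amplification~\cite{BHMT,GSLW} uses $V$ or $V^\dagger$ a total of $T$ times, interleaved with the reflections about these initial and final conditions. It produces a unitary whose corresponding block $M_T$ has the same singular vectors as $M$, with each singular value $x$ replaced by
\begin{equation}
p_T(x)=\sin(T\arcsin x).
\end{equation}
Our decoder applies this unitary and outputs $A$. Since $T\le\frac\pi2\sqrt K+2$, it has the stated cost, and $\pi T\le12\sqrt K$.

\subsection{An approximate pair of singular vectors}

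\begin{lemma}\label{Lem:pair}
With $\eta=2(r+1)\delta+s_{EF}^{2r}$, we have
\begin{equation}
\|M\Psi-\kappa\Psi_\star\|\le\eta,\qquad\|M^\dagger\Psi_\star-\kappa\Psi\|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
For a family $X=(X_j)_j$ of operators on $R'$, write
\begin{equation}
\kket X=\sum_j\ket{j_E}^A\ket{j_E^*}^R\otimes X_j\ket\Psi^{R'CS}.
\end{equation}
Its squared norm is $\sum_j\tr[X_j^\dagger X_j]/d$. We call the family \emph{bounded} if $\sum_jX_j^\dagger X_j\le I$.

We begin with $J\Psi$. Consider the isometries
\begin{align}
V_P&=\sum_j\ket{j_E}^A\otimes P_j,&V_E&=\sum_j\ket{j_E}^A\otimes E_j^R,\\
V_Q&=\sum_l\ket{l_F^*}^{R'}\otimes Q_l,&V_F&=\sum_l\ket{l_F^*}^{R'}\otimes F_l^R .
\end{align}
Expanding the squares gives $\|(V_P-V_E)\Psi\|^2=2\Delta_{{\rm cl},E}$ and $\|(V_Q-V_F)\Psi\|^2=2\Delta_{{\rm cl},F}$. Since $V_Q$ and $V_E$ act on different systems, they commute, and
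\begin{equation}
\|V_QV_P\Psi-V_EV_F\Psi\|\le\sqrt2\,\delta .
\end{equation}
Now $J$ is $V_QV_P$ followed by the contraction on $AR'$ that multiplies $\ket{j_E}\ket{l_F^*}$ by $\kappa\sqrt d\,\alpha_{jl}$. Applying this contraction to $V_EV_F\Psi$ and using Eq.~\eqref{Eq:EF}, we obtain
\begin{equation}
\bigl\|J\Psi-\kket X\bigr\|\le\sqrt2\,\delta,\quad X_j=\kappa\sqrt d\sum_l\Gamma_{jl}F_l .\label{Eq:J}
\end{equation}
This family is bounded, because $\kappa^2d\,\Gamma_{jl}\le1$ and $\sum_j\Gamma_{jl}=1$.

We next show that each check acts approximately as dephasing. Let $\cC_E(Y)=\sum_iE_iYE_i$, applied to each member of a family, and define $\cC_F$ likewise. By the operator Schwarz inequality $\cC_E(Y)^\dagger\cC_E(Y)\le\cC_E(Y^\dagger Y)$, dephasing maps bounded families to bounded families. Since $P_i\Pi_E=E_i\Pi_E$, every operator $Y$ on $R'$ satisfies
\begin{equation}
\Pi_EY\Pi_E=\cC_E(Y)\Pi_E .
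\end{equation}
Split $\ket\Psi^{R'CS}$ into $\Pi_E\Psi$ and $(I-\Pi_E)\Psi$. For a bounded family $Y$, the first part contributes equally to $\Pi_E\kket Y$ and to $\kket{\cC_E(Y)}$. By Eq.~\eqref{Eq:test} and boundedness, the second part contributes a vector of norm at most $\sqrt{\Delta_{{\rm cl},E}}$ to each. Hence
\begin{equation}
\bigl\|\Pi_E\kket Y-\kket{\cC_E(Y)}\bigr\|\le2\sqrt{\Delta_{{\rm cl},E}},
\end{equation}
and the same holds for $F$. Iterating gives
\begin{equation}
\bigl\|(\Pi_F\Pi_E)^r\kket X-\kket{(\cC_F\cC_E)^r(X)}\bigr\|\le2r\delta .\label{Eq:iter}
\end{equation}

On linear combinations of the $F_l$, the map $\cC_F\cC_E$ acts on the coefficients as $\Gamma^{\rm t}\Gamma$. It fixes the identity and multiplies the Hilbert-Schmidt norm of the traceless part by at most $s_{EF}^2$. The identity component of each $X_j$ is $\kappa I/\sqrt d$, and the family of these components gives the vector $\kappa\Psi_\star$. Since $\kket X$ has norm at most one,
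\begin{equation}
\bigl\|\kket{(\cC_F\cC_E)^r(X)}-\kappa\Psi_\star\bigr\|\le s_{EF}^{2r}.\label{Eq:mix}
\end{equation}
Equations~\eqref{Eq:J}, \eqref{Eq:iter}, and~\eqref{Eq:mix} prove the first claim.

For the second claim, Eq.~\eqref{Eq:test} and the triangle inequality give $\|(\Pi_E\Pi_F)^r\Psi_\star-\Psi_\star\|\le r\delta$. Using Eq.~\eqref{Eq:EF} again, we find
\begin{align}
J^\dagger\Psi_\star&=\kappa\sum_{j,l}\overline{\alpha_{jl}}\,\ketbra{j_E^*}{l_F^*}^R\otimes P_jQ_l\,\Psi\notag\\
&=\kappa\Bigl(\sum_jE_j^R\otimes P_j\Bigr)\Bigl(\sum_lF_l^R\otimes Q_l\Bigr)\Psi .
\end{align}
By Eq.~\eqref{Eq:test} with $R$ in place of $R'$, this is within $\kappa\delta$ of $\kappa\Psi$. Thus $\|M^\dagger\Psi_\star-\kappa\Psi\|\le(r+1)\delta$.
\end{proof}

\subsection{The decoding error}

\begin{proof}[Proof of Theorem~\ref{Thm:dec}]
We have $T\ge3$, so $\vartheta_0:=\pi/(2T)\le\pi/6$. Let $x=\sin\vartheta$ with $|\vartheta|\le\pi/2$. Then
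\begin{equation}
|x-\kappa|=2\cos\frac{\vartheta+\vartheta_0}2\,\Bigl|\sin\frac{\vartheta-\vartheta_0}2\Bigr|\ge\frac{|\vartheta-\vartheta_0|}\pi .
\end{equation}
Since $p_T(x)=\cos(T(\vartheta-\vartheta_0))$, it follows that
\begin{equation}
1-p_T(x)\le\tfrac12\pi^2T^2(x-\kappa)^2\quad(-1\le x\le1).\label{Eq:quad}
\end{equation}

Consider the Hermitian contraction and the vector
\begin{equation}
H=\begin{pmatrix}0&M^\dagger\\M&0\end{pmatrix},\qquad\Upsilon=\begin{pmatrix}\Psi\\\Psi_\star\end{pmatrix}.
\end{equation}
Lemma~\ref{Lem:pair} gives $\|(H-\kappa)\Upsilon\|^2\le2\eta^2$. Because $p_T$ is odd, $p_T(H)$ has the same form as $H$, with $M_T$ in place of $M$. Taking the expectation of Eq.~\eqref{Eq:quad}, applied to $H$, in the vector $\Upsilon$ gives
\begin{equation}
2-2\,{\rm Re}\bra{\Psi_\star}M_T\ket\Psi\le\pi^2T^2\eta^2 .
\end{equation}
The number $o=\bra{\Psi_\star}M_T\ket\Psi$ is the overlap of the final state of the circuit with $\ket{\Psi_\star}$ and all flags zero. Hence $\mathsf F\ge|o|^2$, and
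\begin{equation}
\Delta_{\rm q}^2\le1-|o|^2\le2-2\,{\rm Re}\,o\le\pi^2T^2\eta^2 .
\end{equation}
With $\pi T\le12\sqrt K$, this is Eq.~\eqref{Eq:dec}.
\end{proof}

\section{Conclusions and outlooks}\label{S:concl}

Under the SIS assumption, decoding quantum information can be intractable even when classical information is easy to decode in exponentially many nearly unbiased bases. Relative to an oracle, the same is true for exact MUBs. An efficient reduction from quantum to classical decoding does exist for efficiently implementable bases that have an inverse-polynomial gap, are unbiased up to a polynomial factor, and have computable overlaps. A spectral gap alone ensures that a decoder exists, whereas complementarity and explicit overlaps together ensure that it is efficient.

Several questions remain. We have not removed the oracle from Theorem~\ref{Thm:MUB}. Within our construction, this would require an efficient $h$ for which $h\circ\tau$ is a one-way permutation, and we do not know how to obtain one from the SIS assumption. It would also be valuable to know whether one-way functions alone suffice for Theorem~\ref{Thm:main}.

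Our hardness result concerns a receiver who must recover the logical qubits of a fixed code. It does not bound the entanglement that the sender and the receiver could distill by efficient operations on both sides. How small can that amount be for a state whose entanglement is efficiently certifiable by local measurements?

Finally, the computational approach to the black hole information problem~\cite{HH} rests on the difficulty of extracting qubits from radiation. Our codes show that such a difficulty is compatible with efficient access to classical information in complementary bases. Whether natural many-body dynamics can behave in this way is an open question.

\appendix

\section{Proof of Lemma~\ref{Lem:good}}\label{App:good}

The rows of $L$ modulo $2$ are independent uniform strings of $n$ bits. So (G1) fails with probability at most $m^22^{-n}$.

Let $t\in\bZ_q^n$ be nonzero. Then $L_i\cdot t$ is uniform on a nonzero subgroup of $\bZ_q$. As $q$ is a power of two, this subgroup contains $q/2$. Since $\tri(v+q/2)=-\tri(v)$, we get
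\begin{equation}
\bE\,\tri(L_i\cdot t)=0 .\label{Eq:zero}
\end{equation}
By Hoeffding's inequality and a union bound, (G3) fails with probability at most $2Ne^{-m/8}\le2/N$.

For $y\ne y'$, Eqs.~\eqref{Eq:tri} and~\eqref{Eq:zero} show that $\tau(y)_i=\tau(y')_i$ with probability $1/2$ over $(L_i,u_i)$. These events are independent for different $i$. So (G2) fails with probability at most $N^22^{-m}\le1/N$.

It remains to prove Eq.~\eqref{Eq:eps}. By Eq.~\eqref{Eq:phi}, the outcome is $v=Ly+u+e$, where the entries of $e$ are independent of $y$ and of each other. Each has the distribution
\begin{equation}
\Pr[e_i=e]=\frac1{q\beta}\Bigl|\sum_{z=0}^{\beta-1}\omega^{ze}\Bigr|^2\le\min\Bigl\{\frac\beta q,\frac q{4\beta|e|^2}\Bigr\},
\end{equation}
where we used $|\sin(\pi e/q)|\ge2|e|/q$. Splitting the sum at the integer $e_0=q/(2\beta)$ gives
\begin{equation}
\bE|e_i|\le2\sum_{e=1}^{e_0}\frac{\beta e}q+2\sum_{e=e_0+1}^{q/2}\frac q{4\beta e}\le\frac{q(1+\ln\beta)}{2\beta}.
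\end{equation}
By (G1), $L_i\cdot y+u_i$ is uniform in $\bZ_q$. Adding $e_i$ therefore changes its most significant bit with probability $2\bE|e_i|/q\le(1+\ln\beta)/\beta$. A union bound over the $m$ entries completes the proof.

\end{document}
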